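# Minimizing total cost to high precision in almost-linear time in proportionate flow shop with piecewise algebraic compression costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sum of total completion time and total compression cost in a proportionate flow shop, without assuming that the costs are concave or that jobs can be compressed to zero. Suppose that the cost functions consist of $N$ algebraic pieces of bounded description and that each input number has at most $L$ bits. We show that a schedule within $2^{-L}$ of the optimum can be found deterministically in $N^{1+o(1)}L^{O(1)}$ time. The schedule is optimal if the pieces are concave and have integer data. The standard method takes cubic time even on one machine. Our result follows from an almost-linear algorithm for assignment problems in which the difference of any two rows crosses each level a bounded number of times, given a routine that locates the crossings. Conversely, we show that linear costs with bounded compression already contain minimum weight bipartite matching.

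## 1. Introduction

A flow shop is called proportionate when each job needs the same time on every machine. Its processing times are controllable when these times can be shortened at a cost. Choi et al. (2007) minimized total completion time plus total compression cost in this model. They assumed that the costs are non-decreasing and concave, and that every job can be compressed to length zero. Each job is then either untouched or removed, and they solved the resulting 0-1 quadratic program for $n$ jobs in $O(n^2)$ time. This reduction is not available for convex costs or for positive minimum processing times.

For such models the standard tool is the assignment of jobs to positions, which takes $O(n^3)$ time. Vickson (1980) used it for one machine with linear costs, and Chen et al. (1997) for discrete processing times. Leyvand et al. (2010) applied it to convex resource consumption and to a family of criteria with positional weights. Shabtay and Steiner (2007) surveyed many further cases. The same formulation solves total completion time on unrelated machines (Horn 1973, Bruno et al. 1974) and with job-dependent learning (Mosheiov and Sidney 2003). For unrelated machines with $N$ admissible job-machine pairs, Fakcharoenphol et al. (2010) reduced the time to $O(nN\log n)$.

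General methods can improve the cubic bound. The almost-linear flow algorithms of Chen et al. (2022) and van den Brand et al. (2023) give $n^{2+o(1)}$, since the assignment matrix has $n^2$ entries. The method of Sharathkumar and Agarwal (2012) avoids writing the matrix down and uses about $n^{3/2}$ weighted nearest neighbor operations. Monge matrices, in which all row differences are monotone, are solved greedily (Hoffman 1963), but the scheduling matrices are not Monge in general.

In this paper, we obtain a running time that is almost linear in the number of pieces of the cost functions and polynomial in the number of bits. The pieces may be arbitrary algebraic curves of bounded description. The error is exponentially small, and it is zero for concave pieces with integer data. This covers Vickson's problem, discrete processing times and the problem of Choi et al. The same bound holds for unrelated parallel shops with rejection and for arbitrary nonnegative positional weights. To our knowledge, no almost-linear bound has been published even for Vickson's problem. Unlike the bounds $O(n^2)$ and $O(n^3)$, ours depends on the size of the numbers.

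The main step writes every reduced cost as a short sum of nonnegative differences of lower envelopes. After rounding, all these sums become path lengths in one sparse network, and an optimal flow in it removes a constant fraction of the duality gap. Several ingredients are borrowed. Refining dual prices in phases is the idea of cost scaling (Gabow and Tarjan 1989). Replacing a dense bipartite graph by a sparse network goes back to Feder and Motwani (1995), and Cabello et al. (2024) combined it with fast flow algorithms. We compute envelopes by merging (Atallah 1985) and share trees by path copying (Driscoll et al. 1989).

Section 2 defines the problem. Section 3 gives the algorithm and its extensions. Section 4 proves two limits on further improvement, and Section 5 concludes.

## 2. Notations and Problem Definition

**Notations**

- $n$, $m$ : numbers of jobs and of machines ;
- $p_j$ : length of each operation of job $j$ before compression ;
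- $x_j$ : compression of job $j$, so that each of its operations takes $t_j=p_j-x_j$ ;
- $f_j(x_j)$ : cost of this compression ;
- $C_j$ : time at which job $j$ leaves the last machine ;
- $\sigma(k)$ : the job in position $k$ of a sequence $\sigma$ ;
- $\lambda_k=n-k+m$ : weight of position $k$ ;
- $N$ : total number of pieces of the cost functions.

**Assumptions**

- There are no release dates, and operations cannot be interrupted.
- Every job has one or more *pieces*. A piece of job $j$ is a continuous function $g$ on a closed subinterval of $[0,p_j]$, possibly a single point. The cost $f_j(x)$ is the least value $g(x)$ among the pieces of $j$ defined at $x$. If there is no such piece, $x$ is not allowed.
- The pieces have *bounded description*. That is, the graph of each is given by a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$, where $d$ is a fixed constant.
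- All input numbers, including $m$, are rationals of at most $L$ bits, and all pieces take values in $[0,2^L]$.

Linear and quadratic costs, splines of fixed degree, fixed charges and finite lists of modes are of this form. So is the resource model $t_j=b_j+(w_j/y_j)^{\kappa}$, with a fixed rational $\kappa>0$ and a linearly priced resource $y_j$ between positive bounds. If each job has a bounded number of pieces, then $N=O(n)$.

**Problem P1** Choose allowed compressions and a schedule of the $m$-machine proportionate flow shop so as to minimize

$$K=\sum_{j=1}^n C_j+\sum_{j=1}^n f_j(x_j).$$

Optimal compressions may be irrational. We output them as algebraic numbers of bounded degree.

## 3. Almost-Linear Solvability of Problem P1

### 3.1 Optimality conditions for Problem P1

The first statement is known (see Shakhlevich et al. 1998). We include its short proof.

**Proposition 1** Fix the compressions. A schedule in which the jobs leave the first machine in the order $\sigma$ satisfies

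$$\sum_j C_j\ \ge\ \sum_k\lambda_k t_{\sigma(k)}. \tag{1}$$

The right side is minimized by the shortest processing time (SPT) order, and for this order some schedule attains equality.

**Proof** Let $T_k=t_{\sigma(1)}+\dots+t_{\sigma(k)}$. Job $\sigma(k)$ leaves the first machine no earlier than $T_k$, so $C_{\sigma(k)}\ge T_k+(m-1)t_{\sigma(k)}$. Summation gives (1). Since $\lambda_k$ decreases, SPT minimizes the right side.

In SPT order, let job $\sigma(k)$ finish on machine $a$ at time $T_k+(a-1)t_{\sigma(k)}$. It then starts there at $T_{k-1}+(a-1)t_{\sigma(k)}$, which is not before its predecessor finishes. This schedule is feasible and attains (1). ■

For a piece $g$ of job $j$ and a position $k$, define

$$A_{gk}=\min_x\{\lambda_k(p_j-x)+g(x)\}. \tag{2}$$

**Lemma 2** The optimum of Problem P1 is the minimum of $\sum_k A_{g_k k}$ over all sequences $\sigma$ and all choices of a piece $g_k$ of job $\sigma(k)$. Every such choice yields a schedule of cost at most $\sum_k A_{g_k k}$.

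**Proof** By (1), every schedule costs at least one of these sums. Conversely, compress each job by a minimizer in (2) and schedule the jobs in SPT order. Proposition 1 bounds the cost by the given sum. ■

### 3.2 Reduction to an assignment problem with few crossings

**Definition** A real matrix $A$ is *$s$-crossing* if, for all rows $i,i'$ and every real $\tau$, the set

$$\{k \mid A_{ik}-A_{i'k}\le\tau\}$$

is a union of at most $s$ intervals of consecutive columns. A *query* either returns these intervals for given $i,i',\tau$, or decides whether $A_{ik}\le\tau$ for given $i,k,\tau$. In queries, $\tau$ is rational.

Monge matrices are 1-crossing. No bound on the rank is assumed.

**Assignment Problem (AP)** We are given $n$ jobs, $n$ positions and a list of $s$-crossing matrices, accessible by queries. All entries lie in $[0,U]$, where $U$ is a positive integer. Each row is labeled by a job and each column by a position, and labels may repeat. An *assignment* is a set of $n$ entries using every job and every position once. Given that an assignment exists, find one whose entries have minimum sum.

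The *size* $M$ of AP is the total number of rows and columns of its matrices.

**Lemma 3** The matrix (2) is $s$-crossing for a constant $s$ depending only on $d$. A query takes time polynomial in $L$, $\log n$ and the bit length of $\tau$. A minimizer in (2) can be computed in time polynomial in $L$ and $\log n$.

**Proof** Let $g,g'$ be pieces of jobs $j,j'$. The inequality $A_{gk}-A_{g'k}\le\tau$ holds exactly when $\lambda=\lambda_k$ satisfies

$$\exists (x,y)\in\operatorname{graph} g\ \ \forall (x',y')\in\operatorname{graph} g' :\quad \lambda(p_j-x)+y\le\lambda(p_{j'}-x')+y'+\tau .$$

Regard $\lambda$, $\tau$ and all input coefficients as free variables. For fixed $d$, only finitely many formulas arise. By quantifier elimination over the reals (Tarski 1951), each is equivalent to a fixed Boolean combination of polynomial inequalities in its free variables.

Substitute the data and $\tau$. We obtain a bounded number of polynomials in $\lambda$, each of bounded degree. The truth value can change only at the roots of those that are not identically zero. Since $\lambda_k$ is monotone in $k$, the matrix is $s$-crossing for a constant $s$. Binary search with Sturm sequences locates the roots among the $\lambda_k$, which answers the first kind of query.

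The statement $A_{gk}\le\tau$ and the least minimizer in (2) are also defined by formulas of bounded size, and the same elimination applies. In particular, the minimizer is a root of a nonzero polynomial of bounded degree. Such roots can be isolated and compared in polynomial time (Basu et al. 2006). ■

Thus Problem P1 is an instance of AP with $M=N+n$ and $\log U=O(L+\log n)$.

### 3.3 Efficient algorithm for Problem P1

From now on $s$ is fixed. We use two known results.

**Proposition 4** *(Szemerédi 1974; see also Sharir and Agarwal 1995)* Fix an integer $c$. Consider a sequence over $b$ symbols with no two equal neighbors and no alternating subsequence $i,i',i,i',\dots$ of length $c$ with $i\ne i'$. Its length is $O(b\log 2b)$.

**Proposition 5** *(van den Brand et al. 2023)* In a network with $E$ arcs and polynomially bounded integer demands, capacities and costs, an integral minimum cost flow can be computed deterministically in $E^{1+o(1)}$ time. The costs may be negative.

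Give each job a price $u$ and each position a price $v$. We write $u_i$ and $v_k$ for the prices of the labels of row $i$ and column $k$. The *reduced cost* of an entry is

$$r_{ik}=A_{ik}-u_i-v_k .$$

The prices are *feasible* if all reduced costs are nonnegative. Let $D=\lceil\log_2M\rceil+1$.

**Lemma 6** Let $u,v$ be feasible rational prices, let $\eta>0$ be rational, and let $R=2^h\eta$ for a nonnegative integer $h=O(\log M)$. With $O(M\log^4M)$ operations and queries, we can construct an acyclic network $H$ with the following properties.

(a) $H$ has $O(M\log^4M)$ nodes and arcs. Its arc lengths are multiples of $\eta$ in $[0,DR]$.

(b) The jobs are nodes without incoming arcs, and the positions are nodes without outgoing arcs. The paths from jobs to positions have $O(\log M)$ arcs and correspond one-to-one to the entries of the matrices.

(c) The path of an entry $(i,k)$ joins its job to its position, and its length $\ell_{ik}$ satisfies

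$$\tfrac12\min\{r_{ik},R\}-D\eta\ \le\ \ell_{ik}\ \le\ r_{ik}. \tag{3}$$

**Proof** We treat each matrix separately. The resulting networks share only the job and position nodes.

Consider a matrix with $b$ rows. Split its list of rows into halves recursively. This gives a binary tree of sets of rows, whose root $B_0$ contains all rows. For each set $B$ in this tree, define the lower envelope

$$\varphi_B(k)=\min_{i\in B}r_{ik}.$$

The *winner* of $B$ at column $k$ is the least row index attaining the minimum. A *run* of $B$ is a maximal interval of columns with the same winner.

*Claim 1* Each $B$ has $O(|B|\log M)$ runs. The runs and winners of all sets can be computed with $O(b\log^2M)$ operations and queries.

*Proof of Claim 1* Let $i<i'$ be rows of $B$. The set

$$\{k\mid r_{ik}\le r_{i'k}\}=\{k\mid A_{ik}-A_{i'k}\le u_i-u_{i'}\}$$

consists of at most $s$ intervals. It contains every column won by $i$ and none won by $i'$. Hence the winners of the successive runs have no alternating subsequence of length $2s+2$, and Proposition 4 applies.

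To compute the runs of $B$, overlay the runs of its two children. On each resulting interval only two fixed rows compete, so one query finds the winners. Then join neighboring intervals with the same winner. The total bound follows from $\sum_B|B|=O(b\log M)$. ■

For $z\ge0$, let $\rho(z)$ be the largest of $\eta,2\eta,4\eta,\dots,R$ that is strictly less than $z$, and let $\rho(z)=0$ if there is none. Then

$$\tfrac12\min\{z,R\}-\eta\le\rho(z)\le z. \tag{4}$$

With brackets denoting indicators, we also have

$$\rho(z)=\eta\,[z>\eta]+\sum_{a=1}^{h}2^{a-1}\eta\,[z>2^a\eta]. \tag{5}$$

Let $B_0\supset B_1\supset\dots\supset B_q=\{i\}$ be the sets leading to row $i$. Define

$$\ell_{ik}=\rho\big(\varphi_{B_0}(k)\big)+\sum_{a=1}^{q}\rho\big(\varphi_{B_a}(k)-\varphi_{B_{a-1}}(k)\big). \tag{6}$$

There are at most $D$ terms. The first argument of $\rho$ is nonnegative because the prices are feasible, and the others because $B_a\subset B_{a-1}$. The arguments add up to $r_{ik}$. For nonnegative numbers $z_a$ we have $\sum_a\min\{z_a,R\}\ge\min\{\sum_az_a,R\}$. Therefore (4) implies (3).

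It remains to realize the numbers (6) as path lengths. An *interval addition* adds a fixed positive multiple of $\eta$ to a function on one interval of columns.

*Claim 2* If $B'$ is a child of $B$, the function $\rho(\varphi_{B'}-\varphi_B)$ is obtained from zero by $O(|B|\log^2M)$ interval additions. They can be listed within the same bound.

*Proof of Claim 2* Overlay the runs of $B$ and $B'$. This gives $O(|B|\log M)$ intervals. On each of them the winners $i$ of $B$ and $i'$ of $B'$ are fixed, and

$$\varphi_{B'}(k)-\varphi_B(k)=A_{i'k}-A_{ik}-u_{i'}+u_i .$$

The position price has cancelled. Hence each of the $h+1$ indicators in (5) equals one on at most $s+1$ subintervals, and one query finds them. ■

Next, split the columns into halves recursively, and create a node for each column range that occurs. Each node has arcs of length zero to the nodes of its two halves. The node of a single column $k$ has instead one arc, of length $\rho(\varphi_{B_0}(k))$, to the position that labels $k$.

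Every node created later will also have one of these ranges and two arcs to nodes for its halves. So there is exactly one path from a node through each column of its range.

A *version* is a pair $(c,w)$, where $c\ge0$ and $w$ is a node whose range contains all columns. Its value at $k$ is $c$ plus the length of the path from $w$ through column $k$ to its position. The initial tree, with $c=0$, is a version of $\rho(\varphi_{B_0})$.

*Claim 3* An interval addition can be applied to a version by creating $O(\log M)$ nodes, without changing any existing node or arc.

*Proof of Claim 3* To add $\delta$ on an interval $I$, transform a pair $(c,w)$ as follows.

- If the range of $w$ is disjoint from $I$, return $(c,w)$.
- If the range is contained in $I$, return $(c+\delta,w)$.
- Otherwise, regard the two arcs leaving $w$ as pairs (length, head) and transform both. Create a node $w'$ with the range of $w$ and the two results as its arcs. Return $(c,w')$.

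By induction on the range, exactly the values on $I$ increase by $\delta$. The third case occurs for at most two nodes at each depth. ■

Traverse the tree of row sets from the top. Assign the initial version to $B_0$. Obtain the version of each child from that of its parent by the additions of Claim 2. The version $(c,w)$ of $\{i\}$ then has the values (6). Add an arc of length $c$ from the job of row $i$ to $w$. This proves (b) and (c).

There are $O(b\log^3M)$ additions, which create $O(b\log^4M)$ nodes. The initial tree needs $h+1$ queries per column. All lengths are nonnegative and no version has a value above $DR$, so no arc is longer than $DR$. Summing over the matrices proves (a) and the time bound. ■

Let every job supply one unit of flow in $H$, and let every position demand one unit. Let $z$ be the minimum cost of such a flow, with arc lengths as costs.

**Lemma 7** With $M^{1+o(1)}$ operations we can find an assignment $X$ whose paths have total length $z$, and node potentials $\pi$ such that

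$$\pi(w')-\pi(w)\le \text{length}(w,w')\ \text{ for every arc},\qquad \sum_{\text{positions}}\pi-\sum_{\text{jobs}}\pi=z. \tag{7}$$

The potentials are multiples of $\eta$ of absolute value at most $M^{O(1)}R$.

**Proof** Divide the lengths by $\eta$, give every arc capacity $n+1$, and apply Proposition 5. Since $H$ is acyclic, no capacity is reached. The optimal flow splits into $n$ paths, which define $X$.

The residual network contains every arc of $H$. It also contains the reverse, with negated length, of every arc carrying flow. It has no negative cycle. Add a root with arcs of length zero to all nodes, and let $\pi$ be the distance from the root. The inequalities in (7) hold, with equality on arcs carrying flow. Summing along the $n$ paths gives the equation in (7). The bound on $\pi$ follows from Lemma 6(a).

To compute $\pi$, apply Proposition 5 to this enlarged network. Send one unit from the root to every other node, with capacities equal to the number of nodes. A feasible flow $y$ costs

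$$\sum_w\pi(w)+\sum_{(w,w')}y_{ww'}\big(\text{length}(w,w')+\pi(w)-\pi(w')\big).$$

The terms of the second sum are nonnegative, and they vanish for the flow on a shortest path tree. Hence every arc used by an optimal flow has length $\pi(w')-\pi(w)$. These arcs reach all nodes from the root, so a graph search along them gives $\pi$. ■

For a tolerance $0<\varepsilon\le1$, the algorithm is as follows.

**Algorithm ENVELOPE**

Step 0 : Set $u\leftarrow0$, $v\leftarrow0$, $\Gamma\leftarrow nU$ and $h\leftarrow\lceil\log_2(32nD)\rceil$.

Step 1 : Let $\eta$ be the largest integer power of two with $\eta\le\Gamma/(4nD)$. Set $R\leftarrow2^h\eta$.

Step 2 : Construct $H$ by Lemma 6. Compute $X$ and $\pi$ by Lemma 7.

Step 3 : If $3\Gamma/2\le\varepsilon$, output $X$ and STOP.

Step 4 : Subtract from the price of each job its potential. Add to the price of each position its potential.

Step 5 : Set $\Gamma\leftarrow3\Gamma/4$ and return to Step 1.

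**Theorem 8** For fixed $s$, Algorithm ENVELOPE solves AP with additive error at most $\varepsilon$. It uses $M^{1+o(1)}\log(2U/\varepsilon)$ arithmetic operations and queries, on numbers of $O(\log(MU/\varepsilon))$ bits. If all entries are integers and $\varepsilon=1/2$, its output is optimal.

**Proof** Let OPT be the optimal value, and let the gap $G$ be OPT minus the sum of all job and position prices. Write $r(X)$ for the total reduced cost of an assignment $X$. Then

$$\text{cost}(X)-\text{OPT}=r(X)-G, \tag{8}$$

so $G$ is the minimum of $r(X)$.

We show by induction that the prices are feasible and $G\le\Gamma$ whenever Step 1 begins. This holds after Step 0. The choices in Step 1 give $nD\eta\le\Gamma/4$. They also give $\eta>\Gamma/(8nD)$, and hence $R>4\Gamma$.

Apply the upper bound in (3) to an optimal assignment. It gives

$$z\le G\le\Gamma .$$

An entry with $r_{ik}\ge R$ has $\ell_{ik}\ge R/2-D\eta>\Gamma$. Since lengths are nonnegative, the assignment $X$ of Step 2 contains no such entry. The lower bound in (3) therefore gives

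$$z\ \ge\ \tfrac12r(X)-\tfrac14\Gamma\ \ge\ \tfrac12G-\tfrac14\Gamma. \tag{9}$$

By (8) and (9),

$$\text{cost}(X)-\text{OPT}\le2z+\tfrac12\Gamma-G\le\tfrac32\Gamma .$$

Thus the output in Step 3 has error at most $\varepsilon$.

Step 4 decreases $r_{ik}$ by the potential of its position minus the potential of its job. By (7) and (3), this difference is at most $\ell_{ik}\le r_{ik}$. So the new prices are feasible. By (7) and (9), the new gap is

$$G-z\le\tfrac12G+\tfrac14\Gamma\le\tfrac34\Gamma ,$$

which completes the induction.

There are $O(\log(2nU/\varepsilon))$ rounds, each with $M^{1+o(1)}$ operations and queries. The power of two $\eta$ never increases, so all prices are multiples of the current $\eta$. Moreover, $\eta\ge\varepsilon/(16nD)$. Since $R\le16\Gamma$ and $\Gamma$ decreases geometrically, the prices have absolute value at most $M^{O(1)}U$. This bounds the bit lengths. Finally, with integer entries an error below one is zero. ■

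**Theorem 9** Under the assumptions of Section 2, a schedule for Problem P1 with additive error at most $2^{-L}$ can be computed deterministically in $N^{1+o(1)}L^{O(1)}$ time.

Suppose that every piece is concave, and that the $p_j$, the endpoints of the pieces and the values at these endpoints are given integers of at most $L$ bits. Then an optimal schedule can be computed with $N^{1+o(1)}L$ arithmetic operations. In this case the pieces need not be algebraic.

**Proof** Apply Theorem 8 to the matrix (2) with $\varepsilon=2^{-L}$, and answer the queries by Lemma 3. Compute the $n$ minimizers and sort the jobs as in Lemma 2.

If a piece is concave, the minimum in (2) is attained at an endpoint. We may therefore replace it by at most two one-point pieces. Every row is then a linear function of $\lambda_k$ with integer coefficients, and a query takes $O(\log n)$ arithmetic operations. Take $\varepsilon=1/2$. ■

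### 3.4 Related problems

**Problem P2** There are several proportionate flow shops, and shop $a$ has $m_a$ machines. A job has its own length and pieces in each shop that can process it. It may also have the option of rejection at a given nonnegative cost. Every job must be processed in one shop or rejected, and has at least one such option. Minimize the total completion time of the processed jobs plus all compression and rejection costs. Here $N$ counts all pieces and rejection options.

**Problem P3** Given nonnegative integers $\xi_1,\dots,\xi_n$, choose a sequence $\sigma$ and allowed compressions to minimize $\sum_k\xi_kt_{\sigma(k)}+\sum_jf_j(x_j)$.

Problem P2 contains total completion time on unrelated machines. Problem P3 is the positional form used for due date assignment and related criteria (Leyvand et al. 2010).

**Theorem 10** Both statements of Theorem 9 hold for Problems P2 and P3, under the same assumptions on the pieces and the data. The exact statement also requires integer rejection costs.

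**Proof** For Problem P3, replace $\lambda_k$ by $\xi_k$ in (2) and sort the columns by $\xi_k$. The proof of Lemma 3 is unchanged.

For Problem P2, let $n_a$ jobs be admissible in shop $a$. Give this shop positions $k=1,\dots,n_a$, counted from the end of its sequence, with weights $m_a+k-1$. Form its matrix as in (2). For every rejection option, add a private position and a $1\times1$ matrix containing its cost. The number $P$ of positions satisfies $n\le P\le N$. Add $P-n$ dummy jobs and one zero matrix joining them to all positions. This is a feasible instance of AP of size $O(N)$.

By Proposition 1, every schedule gives an assignment of no larger cost. Conversely, take an assignment and its minimizing compressions. In each shop, move the real jobs to positions $1,2,\dots$ without changing their order. No weight increases, and all processing times are nonnegative. Proposition 1 now gives a schedule of no larger cost. Theorem 8 completes the proof. ■

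Theorem 8 also applies to matrices that are not algebraic. In the single machine model of Mosheiov and Sidney (2003), job $j$ takes time $p_jk^{a_j}$ in position $k$, where $a_j\le0$ is real.

**Corollary 11** Suppose that real arithmetic, comparisons and powers take unit time. Let $0\le p_j\le p$ for an integer $p\ge1$, and let $0<\varepsilon\le1$. Total completion time in this model can be minimized with additive error $\varepsilon$ in $n^{1+o(1)}\log(2p/\varepsilon)$ time.

**Proof** The assignment matrix is $A_{jk}=(n+1-k)p_jk^{a_j}$. Thus $A_{jk}-A_{j'k}-\tau$ is a linear combination of at most five real powers of $k$.

Let $F$ be a combination of $q\le5$ powers. We claim that $O(\log 2n)$ evaluations suffice to split $\{1,\dots,n\}$ into at most $3^q$ intervals, such that $F$ has constant sign on the convex hull of each. Here zero counts as a sign. The claim is clear for $q=1$. Otherwise, divide $F$ by one of its powers and differentiate. The derivative has at most $q-1$ terms. By induction, the quotient is monotone on the hull of each of at most $3^{q-1}$ intervals. Binary search splits each of them into at most three intervals of constant sign.

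Hence the matrix is $s$-crossing for a constant $s$, and queries take logarithmic time. Apply Theorem 8 with $U=np$. ■

## 4. Limits of Further Improvement

Algorithm ENVELOPE calls a general flow algorithm, whereas the algorithm of Choi et al. (2007) is greedy. The next theorem shows that positive minimum processing times bring all of weighted bipartite matching into the problem.

**Theorem 12** Let $m\ge1$. Consider a bipartite graph with $E$ edges, nonnegative integer weights and at least one perfect matching. Finding a minimum weight perfect matching reduces, in $O(E)$ arithmetic operations, to Problem P1 with $m$ machines and $E$ jobs. Each job has one increasing linear piece, with integer endpoints and endpoint values.

**Proof** Let the vertex classes be $\{1,\dots,q\}$ and $\{q+1,\dots,2q\}$. Write edges as $e=(a,b)$ with $a<b$, and let $w_e$ be their weights. Put $W=2(1+\sum_ew_e)$. For $y=1,\dots,2q$, let $\alpha_y$ be the number of edges with $a\ge y$, and let

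$$\beta_y=\min\{y-1,\ 2q+1-y\},\qquad \mu_y=\alpha_y+\beta_y+m-\tfrac12 .$$

The job of edge $e=(a,b)$ has length $Wb$ and can be compressed down to length $Wa$. Its cost grows linearly from zero to

$$F_e=W\sum_{y=a+1}^{b}\mu_y-w_e .$$

These are positive integers, and prefix sums give them in $O(E)$ operations.

For a fixed sequence, the right side of (1) plus the compression cost is linear in each compression. So the compressions of any optimal schedule can be moved to endpoints while remaining optimal. Let $S$ be the set of uncompressed jobs, and let $n_y$ count the edges of $S$ with $a<y\le b$.

Exactly $\nu_y=\alpha_y+n_y$ jobs have length at least $Wy$. In SPT order they have the weights $m,m+1,\dots,m+\nu_y-1$. Hence

$$\sum_eC_e=W\sum_y\left(\tfrac12\nu_y^2+(m-\tfrac12)\nu_y\right)=c_1+\frac W2\sum_y(n_y-\beta_y)^2+W\sum_y\mu_yn_y,$$

where $c_1$ does not depend on $S$. The last term equals $\sum_{e\in S}(F_e+w_e)$. Adding the compression cost $\sum_{e\notin S}F_e$ gives

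$$K=c_2+\frac W2\sum_y(n_y-\beta_y)^2+\sum_{e\in S}w_e$$

for another constant $c_2$.

For $y\le q+1$, the number $n_y$ is the sum of the degrees in $S$ of the vertices below $y$. For $y\ge q+1$, it is the sum of the degrees of the vertices from $y$ on. Thus $n_y=\beta_y$ for all $y$ exactly when $S$ is a perfect matching. Since $W/2>\sum_ew_e$, the optimal sets $S$ are the minimum weight perfect matchings. ■

Consequently, removing the factor $N^{o(1)}$ or the dependence on $L$ from the exact statement of Theorem 9 would do the same for weighted bipartite matching.

For a concave cost, the two endpoint values suffice. For convex costs, function values cannot replace the explicit description of the pieces.

**Proposition 13** Consider a deterministic algorithm that learns the costs only by evaluating them. Suppose that it solves Problem P1 with error less than $1/8$ whenever the costs are non-decreasing and convex, with at most four linear or quadratic pieces each. Then it needs at least $n(n-1)$ evaluations in the worst case.

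**Proof** Let $p_j=n+m$ and $f_j(x)=x^2/2$ on $[0,p_j]$ for every job. The best compression in position $k$ is $\lambda_k$, and all assignments have the same cost $K^*$. Suppose that the algorithm makes fewer than $n(n-1)$ evaluations. Let $\sigma$ be the order on the first machine in its output. Then there are $j,k$ with $\sigma(k)\ne j$ such that $f_j$ was never evaluated in $(\lambda_k-\frac12,\lambda_k+\frac12)$.

On this interval, replace $f_j$ by the maximum of its tangents at the two endpoints. The new function is non-decreasing and convex, with four pieces. The cost of job $j$ in position $k$ falls by $1/8$. By convexity, its cost in every other position is unchanged. The optimum becomes $K^*-1/8$. The algorithm returns the same schedule, which costs at least $K^*$ by (1). This is a contradiction. ■

## 5. Summary

For compression costs with $N$ algebraic pieces of bounded description and $L$-bit data, total completion time plus compression cost in a proportionate flow shop can be minimized to within $2^{-L}$ in $N^{1+o(1)}L^{O(1)}$ time. The solution is exact for concave pieces with integer data. The method applies to every assignment problem whose row differences cross each level a bounded number of times, provided that the crossings can be located quickly. The bounds are asymptotic and inherit the large overhead of the almost-linear flow algorithm.

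## References

A. Tarski (1951), *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

A.J. Hoffman (1963), On simple linear programming problems, *Proceedings of Symposia in Pure Mathematics*, **7**, 317-327.

W.A. Horn (1973), Minimizing average flow time with parallel machines, *Operations Research*, **21**, 846-847.

J. Bruno, E.G. Coffman, R. Sethi (1974), Scheduling independent tasks to reduce mean finishing time, *Communications of the ACM*, **17**, 382-387.

E. Szemerédi (1974), On a problem of Davenport and Schinzel, *Acta Arithmetica*, **25**, 213-224.

R.G. Vickson (1980), Two single machine sequencing problems involving controllable job processing times, *AIIE Transactions*, **12**, 258-262.

M.J. Atallah (1985), Some dynamic computational geometry problems, *Computers and Mathematics with Applications*, **11**, 1171-1181.

J.R. Driscoll, N. Sarnak, D.D. Sleator, R.E. Tarjan (1989), Making data structures persistent, *Journal of Computer and System Sciences*, **38**, 86-124.

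H.N. Gabow, R.E. Tarjan (1989), Faster scaling algorithms for network problems, *SIAM Journal on Computing*, **18**, 1013-1036.

T. Feder, R. Motwani (1995), Clique partitions, graph compression and speeding-up algorithms, *Journal of Computer and System Sciences*, **51**, 261-272.

M. Sharir, P.K. Agarwal (1995), *Davenport-Schinzel Sequences and Their Geometric Applications*, Cambridge University Press.

Z.-L. Chen, Q. Lu, G. Tang (1997), Single machine scheduling with discretely controllable processing times, *Operations Research Letters*, **21**, 69-76.

N. Shakhlevich, H. Hoogeveen, M. Pinedo (1998), Minimizing total weighted completion time in a proportionate flow shop, *Journal of Scheduling*, **1**, 157-168.

G. Mosheiov, J.B. Sidney (2003), Scheduling with general job-dependent learning curves, *European Journal of Operational Research*, **147**, 665-670.

S. Basu, R. Pollack, M.-F. Roy (2006), *Algorithms in Real Algebraic Geometry* (2nd), Springer.

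B.C. Choi, S.P. Hong, S.H. Lee (2007), Minimizing total cost in proportionate flow shop with controllable processing times by polynomially solvable 0-1 unconstrained quadratic program.

D. Shabtay, G. Steiner (2007), A survey of scheduling with controllable processing times, *Discrete Applied Mathematics*, **155**, 1643-1666.

J. Fakcharoenphol, B. Laekhanukit, D. Nanongkai (2010), Faster algorithms for semi-matching problems, arXiv:1004.3363.

Y. Leyvand, D. Shabtay, G. Steiner (2010), A unified approach for scheduling with convex resource consumption functions using positional penalties, *European Journal of Operational Research*, **206**, 301-312.

R. Sharathkumar, P.K. Agarwal (2012), Algorithms for the transportation problem in geometric settings, *Proceedings of SODA 2012*.

L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva (2022), Maximum flow and minimum-cost flow in almost-linear time, *Proceedings of FOCS 2022*.

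J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford (2023), A deterministic almost-linear time algorithm for minimum-cost flow, *Proceedings of FOCS 2023*, arXiv:2309.16629.

S. Cabello, S.-W. Cheng, O. Cheong, C. Knauer (2024), Geometric matching and bottleneck problems, *Proceedings of SoCG 2024*.
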